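\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{pf}{\noindent{\it Proof. --- }}{\hfill\rule{1.3mm}{2mm}\par\medskip}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\bH}{\mathbb{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\LL}{\mathrm{L}}
\newcommand{\Cl}{\mathcal{C}l}
\DeclareMathOperator{\tr}{trace}

\begin{document}

\title{Dyson processes on Clifford algebras by a dimension count}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

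\begin{abstract}
We give a short proof of the theorem of Bakry and Zani on Brownian symmetric matrices over the standard real Clifford algebras. This theorem gives the multiplicity of the eigenvalues, the generator of the spectral process and the law of the spectrum, whose exponent is $1$, $2$ or $4$ according to the number of generators modulo $8$. The proof rests on a $2\times2$ determinant and three dimension equations. It uses neither the classification of Clifford algebras nor the known results on real, complex and quaternionic random matrices.
\end{abstract}

\section{Introduction}

The joint law of the eigenvalues is one of the first objects computed in random matrix theory; see the books of Mehta \cite{Meh} and of Anderson, Guionnet and Zeitouni \cite{AGZ}. For Gaussian self-adjoint matrices over $\bR$, $\bC$ or $\bH$, its density contains the factor $\prod_{i<j}|\lambda_i-\lambda_j|^\beta$, with $\beta=1,2,4$ respectively. Dyson \cite{Dys1} showed that when the entries are Brownian motions the eigenvalues form a diffusion, with a repulsion of strength $\beta$, and he related the three values of $\beta$ to the three associative real division algebras \cite{Dys2}.

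Bakry and Zani \cite{BZ} took the entries in the standard Clifford algebra with $p$ anticommuting generators of square $-1$. They proved that the eigenvalues of the real form of the matrix have a multiplicity $\alpha$ of order $2^{p/2}$, whereas $\beta$ remains equal to $1$, $2$ or $4$ and depends only on $p$ modulo $8$. For $p\equiv3 \pmod 4$ the spectrum splits into two independent parts. Their proof differentiates $\log\det$ in the matrix entries, evaluates the resulting sums of signs by a recursion on subsets, and extracts $\alpha$ from the poles of the generator. Li \cite{Li} applied the same method to two models over the octonions.

A second route goes through the classification of Clifford algebras \cite{ABS}. One identifies the algebra with one or two matrix algebras over $\bR$, $\bC$ or $\bH$, checks that the identification can be made to respect transposition, and applies Dyson's result in each of the three cases. This is brief only because both the classification and Dyson's result are quoted.

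In this paper we prove the theorem directly, for all $p$ and all matrix sizes at once. A symmetric matrix is a combination of $N$ minimal projections $e_i$ of the algebra $\cA$ it belongs to. When $\cA$ does not split, the $e_i$ have a common rank $\alpha$, and the spaces $e_i\cA e_j$ have a common dimension $\beta$. Along each vector of a basis adapted to these spaces, the spectrum is given exactly by a $1\times1$ or a $2\times2$ matrix. This yields the generator, with the same $\beta$ as its parameter. It remains to find three integers, and they satisfy three equations:
\[
N\alpha=\text{size of the matrices},\qquad N^2\beta=\dim\cA,\qquad N(2-\beta)=\tau,
\]
where $\tau$ is the trace of transposition on $\cA$. For $n\times n$ matrices over the standard Clifford algebra, $\tau=n\operatorname{Re}(1+\mathrm i)^{p+1}$, which accounts for the period $8$. No isomorphism with a matrix algebra is needed, and the three values of $\beta$ are never treated separately.

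The ingredients are classical, and our contribution is the way they are combined. The spaces $e_i\cA e_j$ form the Peirce decomposition, familiar from Wedderburn's theory and from Euclidean Jordan algebras, where it also leads to the eigenvalue density \cite[Chapters IV and VI]{FK}. Computing in a basis adapted to the eigenvectors goes back to \cite{Dys1}; see also \cite{HIM}. Detecting the type of an algebra by counting its symmetric elements is the idea behind the Frobenius--Schur indicator; see also \cite[\S2]{KMRT}. Elduque and Rodrigo-Escudero \cite{ER}, building on Ovsienko \cite{Ovs}, showed that the sign of $\tau$ (an Arf invariant) determines the type of a Clifford algebra, using the classification of quadratic forms over $\mathbb F_2$. From \cite{BZ} we keep the description of the process by its characteristic polynomial, the recovery of the measure from the generator, and the use of powers of $1+\mathrm i$. None of the results of these works is used in the proof.

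Section~\ref{sec.lapl} fixes the notation for Laplace operators. Section~\ref{sec.frames} establishes the three equations, and Section~\ref{sec.image} computes the generator and the law of the spectrum. In Section~\ref{sec.cliff} we solve the equations for the standard Clifford algebras and obtain the theorem. We end with remarks on the Ornstein--Uhlenbeck and spherical operators and on other sign rules.

\section{Laplace operators and their images\label{sec.lapl}}

Let $\cS$ be a Euclidean space. Its Laplace operator and its carr\'e du champ are given at a point $M$ by
\begin{equation}\label{eq.lapl}
\Delta f=\sum_H\frac{d^2}{dt^2}\Big|_{t=0}f(M+tH),\qquad
\Gamma(f,g)=\sum_H\frac{d}{dt}\Big|_{t=0}f(M+tH)\;\frac{d}{dt}\Big|_{t=0}g(M+tH),
\end{equation}
where $H$ runs over any orthonormal basis. In particular, the basis may be chosen to suit $M$. Multiplying the scalar product by $c$ divides $\Delta$ and $\Gamma$ by $c$. By Brownian motion we mean the process with generator $\Delta$, started from a fixed point.

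For smooth $f=(f_1,\dots,f_k)$ and $\Phi$, the chain rule reads
\begin{equation}\label{eq.chain}
\Delta\,\Phi(f)=\sum_i\partial_i\Phi(f)\,\Delta f_i+\sum_{i,j}\partial^2_{ij}\Phi(f)\,\Gamma(f_i,f_j).
\end{equation}
When $\Delta f_i$ and $\Gamma(f_i,f_j)$ are functions of $f$, the right-hand side defines an operator acting on $\Phi$, the \emph{image} of $\Delta$ under $f$. As in \cite{BZ}, spectral processes are described by such images. For a polynomial $Q(X)$ whose coefficients depend on $M$, the operators $\Delta$ and $\Gamma$ act on the coefficients, and primes denote derivatives in $X$.

\section{Symmetric matrices in an indecomposable algebra\label{sec.frames}}

Let $V\neq0$ be a Euclidean space, and let $\cA$ be an algebra of linear maps of $V$ which contains $\Id$ and is stable under the transposition $x\mapsto x^t$. We write $\cS$ for the space of symmetric elements of $\cA$, and $\tau$ for the trace of the linear map $x\mapsto x^t$ on $\cA$. Projections are always orthogonal projections.

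\begin{definition}
The algebra $\cA$ is \emph{indecomposable} if its symmetric central elements are the multiples of $\Id$. A non-zero projection $e\in\cA$ is \emph{minimal} if no other non-zero projection of $\cA$ has its range in $eV$. A \emph{frame} is a family $(e_1,\dots,e_N)$ of minimal projections with mutually orthogonal ranges and with sum $\Id$.
\end{definition}

The spectral projections of $M\in\cS$ are polynomials in $M$, so they belong to $\cA$. Splitting them for as long as possible, we see that every $M\in\cS$ can be written
\begin{equation}\label{eq.diag}
M=\lambda_1e_1+\dots+\lambda_Ne_N,\qquad\lambda_1\le\dots\le\lambda_N,
\end{equation}
for some frame. Given a frame, we set $\cA_{ij}=e_i\cA e_j$, so that $\cA=\bigoplus_{i,j}\cA_{ij}$.

\begin{lemma}\label{lem.frame}
Let $\cA$ be indecomposable and let $(e_1,\dots,e_N)$ be a frame.
\begin{enumerate}
\item\label{fr1} The symmetric elements of $\cA_{ii}$ are the multiples of $e_i$. For $0\ne x\in\cA_{ij}$, there is $c>0$ such that $xx^t=ce_i$ and $x^tx=ce_j$.
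\item\label{fr2} All the $e_i$ have the same rank $\alpha$, and all the $\cA_{ij}$ have the same dimension $\beta\ge1$.
\item\label{fr3} One has
\begin{equation}\label{eq.three}
N\alpha=\dim V,\qquad N^2\beta=\dim\cA,\qquad N(2-\beta)=\tau .
\end{equation}
These equations determine $N,\alpha,\beta$, which therefore do not depend on the frame.
\end{enumerate}
\end{lemma}

\begin{pf}
\ref{fr1}. If $y\in\cA_{ii}$ is symmetric, its spectral projection for a non-zero eigenvalue has its range in $e_iV$, and so equals $e_i$. Hence $y\in\bR e_i$. It follows that $xx^t=ce_i$ and $x^tx=c'e_j$ with $c,c'>0$, and $cx=xx^tx=c'x$ gives $c=c'$.

\ref{fr2}. Let $0\neq x\in\cA_{ij}$. By point~\ref{fr1}, $e_i$ and $e_j$ have the same rank as $x$, and for every $k$ the map $y\mapsto xy$ is a bijection from $\cA_{jk}$ onto $\cA_{ik}$, with inverse $y\mapsto x^ty/c$. In particular the reflexive and symmetric relation $\cA_{ij}\ne0$ is transitive. If $z$ is the sum of the $e_i$ over one equivalence class, then $z\cA(\Id-z)=(\Id-z)\cA z=0$. So $z$ is central, and $z=\Id$. Thus every $\cA_{ij}$ is non-zero. The ranks are then equal, and $\dim\cA_{ik}$ does not depend on $i$, nor, by transposition, on $k$.

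\ref{fr3}. The first two equations are clear. Transposition exchanges $\cA_{ij}$ and $\cA_{ji}$, so only the $\cA_{ii}$ contribute to its trace. On each of them it has the eigenvalue $1$ once and the eigenvalue $-1$ with multiplicity $\beta-1$. This gives the third equation. Eliminating $N$, we get
\begin{equation}\label{eq.beta}
\frac{2-\beta}{\sqrt\beta}=\frac{\tau}{\sqrt{\dim\cA}} .
\end{equation}
The left-hand side is strictly decreasing in $\beta$. This determines $\beta$, and then $N$ and $\alpha$.
\end{pf}

\section{The image of the Laplace operator on the spectrum\label{sec.image}}

In this section $\cA$ is indecomposable and carries the scalar product $\alpha^{-1}\tr(xy^t)$. The operators $\Delta$ and $\Gamma$ are those of the subspace $\cS$. For $M$ as in \eqref{eq.diag}, we set
\[
Q(X)=Q_M(X)=\prod_{i=1}^N(X-\lambda_i),\qquad\text{so that}\qquad\det(X\Id-M)=Q(X)^\alpha .
\]
Thus $Q$ and $\lambda=(\lambda_1,\dots,\lambda_N)$ depend only on $M$. Since $\sum_i\lambda_i^k=\alpha^{-1}\tr M^k$, Newton's identities show that the coefficients of $Q$ are polynomial functions of $M$. So is the discriminant of $Q$, which does not vanish at $\sum_i ie_i$. Consequently the open set $\cS_0$ where $\lambda$ lies in
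\[
W=\{\lambda_1<\dots<\lambda_N\}
\]
has a Lebesgue-negligible complement. On $\cS_0$ the $\lambda_i$ are simple roots of $Q$, hence smooth functions of $M$.

\begin{proposition}\label{prop.gen}
On $\cS$ one has
\begin{equation}\label{eq.Q}
\Gamma\big(Q(X),Q(Y)\big)=\frac{Q'(X)Q(Y)-Q'(Y)Q(X)}{Y-X},\qquad\Delta Q=-\frac\beta2\,Q'',
\end{equation}
and on $\cS_0$
\begin{equation}\label{eq.dyson}
\Gamma(\lambda_i,\lambda_j)=\delta_{ij},\qquad\Delta\lambda_i=\beta\sum_{j\ne i}\frac1{\lambda_i-\lambda_j}.
\end{equation}
\end{proposition}

\begin{pf}
Fix $M$ as in \eqref{eq.diag}. The spaces $\cA_{ij}$ are mutually orthogonal. For each pair $i<j$, let $x$ run over the $\beta$ vectors of an orthonormal basis of $\cA_{ij}$. By Lemma~\ref{lem.frame}, $xx^t=e_i$ and $x^tx=e_j$, and the $e_i$ together with the $H_x=(x+x^t)/\sqrt2$ form an orthonormal basis of $\cS$.

Adding $te_i$ to $M$ replaces $\lambda_i$ by $\lambda_i+t$. Adding $tH_x$ changes $M$ only on $e_iV\oplus e_jV$. This space is the orthogonal sum of the $\alpha$ planes with bases $(xv,v)$, where $v$ runs over an orthonormal basis of $e_jV$. On each of these planes $M+tH_x$ acts by
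\[
\begin{pmatrix}\lambda_i&t/\sqrt2\\ t/\sqrt2&\lambda_j\end{pmatrix}.
\]
With $Q_i=Q/(X-\lambda_i)$ and $Q_{ij}=Q_i/(X-\lambda_j)$, we therefore have the exact formulae
\begin{equation}\label{eq.lines}
Q_{M+te_i}=Q-t\,Q_i,\qquad Q_{M+tH_x}=Q-\frac{t^2}2\,Q_{ij}.
\end{equation}
By \eqref{eq.lapl},
\[
\Delta Q=-\beta\sum_{i<j}Q_{ij}=-\frac\beta2\,Q'',\qquad\Gamma\big(Q(X),Q(Y)\big)=\sum_iQ_i(X)Q_i(Y).
\]
Summing the identity $(Y-X)Q_i(X)Q_i(Y)=Q_i(X)Q(Y)-Q_i(Y)Q(X)$ over $i$ completes the proof of \eqref{eq.Q}.

If $M\in\cS_0$, the two roots which move along $H_x$ solve $(X-\lambda_i)(X-\lambda_j)=t^2/2$. The one close to $\lambda_i$ is $\lambda_i+\frac{t^2}{2(\lambda_i-\lambda_j)}+O(t^4)$, and symmetrically for the other. Formula \eqref{eq.lapl} now gives \eqref{eq.dyson}.
\end{pf}

\begin{corollary}\label{cor.law}
The image under $\lambda$ of the Lebesgue measure of $\cS$ is a positive multiple of $\rho(\lambda)\,d\lambda$ on $W$, where $\rho(\lambda)=\prod_{i<j}(\lambda_j-\lambda_i)^\beta$.
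\end{corollary}

\begin{pf}
The map $\lambda$ is continuous and preserves norms, so the image measure $\nu$ is locally finite. It is carried by $W$. For smooth $\varphi$ with compact support in $W$, the function $\varphi(\lambda)$ has compact support in $\cS_0$. Since $\Delta\lambda_i=\partial_i\log\rho$ by \eqref{eq.dyson}, integration by parts gives
\[
0=\int_{\cS_0}\Big(\Gamma\big(\varphi(\lambda),\lambda_i\big)+\varphi(\lambda)\,\Delta\lambda_i\Big)\,dM=\int_W\partial_i(\rho\varphi)\,\frac{d\nu}\rho .
\]
So the distribution $\nu/\rho$ has zero gradient on the convex set $W$, and it is constant.
\end{pf}

\section{The spectrum on standard Clifford algebras\label{sec.cliff}}

Let $n,p\ge1$ and $E=\{1,\dots,p\}$. The standard Clifford algebra $\Cl(p)$ has generators $\omega_1,\dots,\omega_p$ which anticommute and have square $-1$. Their increasing products $\omega_A$, $A\subset E$, form a basis, which we declare orthonormal. In the notation of \cite{BZ},
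\[
\omega_A^2=(A|A)=(-1)^{|A|(|A|+1)/2}.
\]

Let $\cA$ be the algebra of the matrices $M=\sum_AM^A\otimes\omega_A$, where the $M^A$ are real $n\times n$ matrices. It acts faithfully by left multiplication on $V=\bR^n\otimes\Cl(p)$. Multiplication by $\omega_A$ permutes the basis of $\Cl(p)$ up to signs. Hence $\omega_A^t=\omega_A^{-1}=(A|A)\omega_A$, and $\omega_A$ has zero trace if $A\neq\emptyset$. So $\cA$ is stable under transposition, and $\cS$ is defined by the conditions $(M^A)^t=(A|A)M^A$. We give $\cS$ the norm
\begin{equation}\label{eq.norm}
|M|^2=\sum_{A,i,j}(M^A_{ij})^2=2^{-p}\tr M^2,
\end{equation}
and we denote by $\LL$ and $\Gamma_\LL$ the corresponding Laplace operator and carr\'e du champ. These are the operators of \cite{BZ}:
\[
\LL M^A_{ij}=0,\qquad\Gamma_\LL(M^A_{ij},M^B_{kl})=\tfrac12\delta_{AB}\big(\delta_{ik}\delta_{jl}+(A|A)\delta_{il}\delta_{jk}\big).
\]

The following statement gathers Propositions 9.3 and 9.4 of \cite{BZ}, the case $p\equiv3\pmod4$ which follows them, and the resulting laws.

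\begin{theorem}\label{thm.main}
Let $r=2$ if $p\equiv3\pmod4$ and $r=1$ otherwise, and set
\[
\beta=\begin{cases}1&\text{if }p\equiv0,6,7\pmod8,\\2&\text{if }p\equiv1,5\pmod8,\\4&\text{if }p\equiv2,3,4\pmod8,\end{cases}
\qquad\alpha=\sqrt{\frac{2^p\beta}r},\qquad N=\frac{n2^p}{r\alpha}.
\]
Then $\cS$ is the orthogonal sum of $r$ subspaces $\cS_k$, and
\[
\det(X\Id-M)=\prod_{k=1}^rQ_k(X)^\alpha ,
\]
where $Q_k$ is monic of degree $N$, has real roots, and has coefficients which are polynomial functions of the component of $M$ in $\cS_k$. Moreover:
\begin{enumerate}
\item\label{th1} For the operator $\hat\LL=\alpha2^{-p}\LL$ and its carr\'e du champ $\hat\Gamma$,
\[
\hat\Gamma\big(Q_k(X),Q_l(Y)\big)=\delta_{kl}\,\frac{Q_k'(X)Q_k(Y)-Q_k'(Y)Q_k(X)}{Y-X},\qquad\hat\LL Q_k=-\frac\beta2\,Q_k''.
\]
Where the roots of $Q_k$ are simple, the image of $\hat\LL$ under these roots is the Dyson operator $\sum_i\partial_i^2+\beta\sum_{i\ne j}(\lambda_i-\lambda_j)^{-1}\partial_i$.
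\item\label{th2} The image of the Lebesgue measure of $\cS$ under the ordered roots $\lambda^{(k)}$ of the $Q_k$ is a positive multiple of $\prod_k\rho(\lambda^{(k)})\,d\lambda^{(k)}$ on $W^r$, with $\rho(\lambda)=\prod_{i<j}(\lambda_j-\lambda_i)^\beta$. For almost every $M$, every eigenvalue has multiplicity exactly $\alpha$.
\item\label{th3} Under the standard Gaussian measure of $\cS$, the $\lambda^{(k)}$ are independent, with density proportional to $\rho(\lambda)\exp(-\alpha2^{-p-1}\sum_i\lambda_i^2)$ on $W$. Under Brownian motion, the processes $Q_k$ are independent.
\end{enumerate}
\end{theorem}

When $r=2$, the values of $\alpha,\beta,N$ are those obtained for $p-1$ generators. The spectrum then consists of two independent copies of the spectrum for $p-1$, up to a change of scale.

\medskip
\begin{pf}
We first split $\cA$ into indecomposable algebras. A central element has scalar coefficients $M^A$, since it commutes with the real $n\times n$ matrices. As $\omega_i\omega_A\omega_i^{-1}=(-1)^{|A\setminus\{i\}|}\omega_A$, the centre is spanned by $\Id$ and, for odd $p$, by $\omega_E$. For odd $p$, $\omega_E$ is symmetric exactly when $p\equiv3\pmod4$.

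If $r=1$, the algebra $\cA$ is thus indecomposable, and we set $z_1=\Id$. If $r=2$, let $z_1,z_2$ be the central projections $(\Id\pm\omega_E)/2$. In both cases $\cA$ is the direct sum of the algebras $\cA_k=z_k\cA$, acting on $V_k=z_kV$. Each $\cA_k$ is indecomposable, because its central elements are central in $\cA$. If $r=2$, conjugation by the orthogonal map $v\otimes\omega_A\mapsto(-1)^{|A|}v\otimes\omega_A$ changes each $\omega_i$ into $-\omega_i$. It therefore exchanges $\cA_1$ and $\cA_2$, and it commutes with transposition.

Next we count. Transposition has trace $n$ on real $n\times n$ matrices, so its trace on $\cA$ is $n\sigma$, where $\sigma=\sum_A(A|A)$. Since $(-1)^{m(m+1)/2}=\operatorname{Re}\big((1+\mathrm i)\,\mathrm i^m\big)$, the binomial formula gives
\[
\sigma=\operatorname{Re}(1+\mathrm i)^{p+1}=2^{(p+1)/2}\cos\frac{(p+1)\pi}4 .
\]
The parameters of $\cA_k$ given by Lemma~\ref{lem.frame} thus satisfy
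\begin{equation}\label{eq.count}
N\alpha=\frac{n2^p}r,\qquad N^2\beta=\frac{n^22^p}r,\qquad N(2-\beta)=\frac{n\sigma}r,
\end{equation}
and \eqref{eq.beta} becomes
\[
\frac{2-\beta}{\sqrt\beta}=\frac\sigma{\sqrt{r2^p}}=\sqrt{\frac2r}\,\cos\frac{(p+1)\pi}4 .
\]
For $p\equiv0,1,\dots,7\pmod8$, the right-hand side equals $1,0,-1,-1,-1,0,1,1$. The left-hand side equals $1,0,-1$ at $\beta=1,2,4$. This gives $\beta$, and the first two equations of \eqref{eq.count} give $\alpha$ and $N$.

Finally, let $\cS_k=z_k\cS$, and let $Q_k$ be the polynomial attached in Section~\ref{sec.image} to the restriction of $M$ to $V_k$. By \eqref{eq.norm}, the $\cS_k$ are orthogonal, and the scalar product of Section~\ref{sec.image} is $2^p/\alpha$ times that of $\cS$. So $\hat\LL$ is the sum of the operators $\Delta$ of the $\cS_k$, and point~\ref{th1} is Proposition~\ref{prop.gen}. The Lebesgue measure, the Gaussian measure and Brownian motion all factor over the orthogonal sum. Points~\ref{th2} and~\ref{th3} then follow from Corollary~\ref{cor.law}, because $|M|^2=\alpha2^{-p}\sum_{k,i}(\lambda_i^{(k)})^2$ and the $rN$ roots are distinct almost everywhere on $W^r$.
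\end{pf}

In \cite{BZ} the starting point is the action of $\LL$ on the full characteristic polynomial. Here it is a consequence.

\begin{corollary}
Let $P=Q_k^\alpha$, which is the characteristic polynomial of $M$ when $r=1$, and let $\sigma=\operatorname{Re}(1+\mathrm i)^{p+1}$. Then
\begin{gather*}
\Gamma_\LL\big(P(X),P(Y)\big)=2^p\,\frac{P'(X)P(Y)-P'(Y)P(X)}{Y-X},\\
\frac{\LL P}P=\Big(2^p-\frac\sigma2\Big)\Big(\frac{P'^2}{P^2}-\frac{P''}P\Big)-\frac r2\,\frac{P'^2}{P^2}.
\end{gather*}
\end{corollary}

\begin{pf}
Put $u=Q_k'/Q_k$, so that $P'/P=\alpha u$ and $Q_k''/Q_k=u'+u^2$. By the theorem, $\hat\Gamma(\log|Q_k(X)|,\log|Q_k(Y)|)=(u(X)-u(Y))/(Y-X)$, which gives the first formula. At $Y=X$ this quantity equals $-u'$, so \eqref{eq.chain} yields
\[
\frac{\LL P}P=-2^p\Big(\frac\beta2(u'+u^2)+(\alpha-1)u'\Big).
\]
It remains to substitute $2^p(2-\beta)=\alpha\sigma$ and $2^p\beta=r\alpha^2$, both of which come from \eqref{eq.count}.
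\end{pf}

The first period is given in the table below, where $K[m]$ denotes the $m\times m$ matrices over $K$. Replacing $p$ by $p+8$ preserves $r$ and $\beta$, and multiplies $\alpha$ and $N$ by $16$.
\[
\begin{array}{|c|c|c|c|c|c|}\hline
p&r&\beta&\alpha&N/n&\Cl(p)\\\hline\hline
1&1&2&2&1&\bC\\\hline
2&1&4&4&1&\bH\\\hline
3&2&4&4&1&\bH\oplus\bH\\\hline
4&1&4&8&2&\bH[2]\\\hline
5&1&2&8&4&\bC[4]\\\hline
6&1&1&8&8&\bR[8]\\\hline
7&2&1&8&8&\bR[8]\oplus\bR[8]\\\hline
8&1&1&16&16&\bR[16]\\\hline
\end{array}
\]

\begin{remark}
The last column was not used above, and it can be recovered from Lemma~\ref{lem.frame}. In an indecomposable algebra, $K=\cA_{11}$ is a division algebra of dimension $\beta$, by point~\ref{fr1} of that lemma. By Frobenius' theorem, a finite-dimensional associative real division algebra is $\bR$, $\bC$ or $\bH$. Choose $u_i\in\cA_{1i}$ with $u_i^tu_i=e_i$. Then $y\mapsto(u_iyu_j^t)_{i,j}$ is an isomorphism onto $K[N]$. For $n=1$, this shows that $\Cl(p)$ is the sum of $r$ copies of $K[N]$, whence $\Cl(p+8)\simeq\bR[16]\otimes\Cl(p)$. The irreducible modules $K^N$ have dimension $N\beta$, which equals $\alpha$ by \eqref{eq.count}. So the multiplicity is the dimension of the irreducible modules, and the exponent is the dimension of $K$, as observed in \cite{BZ}.
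\end{remark}

\begin{remark}
Let $D$ be the Euler operator of $\cS$. Dilating $M$ dilates the roots, so $DQ_k=(N-X\partial_X)Q_k$. For $c>0$, the Ornstein--Uhlenbeck operator $\LL-cD$ has the same carr\'e du champ as $\LL$, and
\[
(\LL-cD)Q_k=-\frac{r\alpha}2\,Q_k''+cXQ_k'-cNQ_k .
\]
If $\dim\cS\ge2$, the Laplace operator of the unit sphere of $\cS$ is $\LL-D^2-(\dim\cS-2)D$, with carr\'e du champ $\Gamma_\LL(f,g)-Df\,Dg$. Its image is obtained in the same way, from $D^2Q_k=(N-X\partial_X)^2Q_k$ and $\dim\cS=(n^22^p+n\sigma)/2$.
\end{remark}

\begin{remark}
Section 8 of \cite{BZ} also introduces algebras with basis $(\omega_A)$ and arbitrary signs in $\omega_i^2=\pm1$ and $\omega_i\omega_j=\pm\omega_j\omega_i$, without determining their spectral laws. Theorem~\ref{thm.main} holds for them too, with $r$ and $\beta$ defined as follows. Put $(A|A)=\omega_A^2$ and $\sigma=\sum_A(A|A)$. Then $r$ is the number of central $\omega_C$ with $(C|C)=1$, and $\beta=1,2,4$ according as $\sigma>0$, $\sigma=0$, $\sigma<0$.

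Indeed, these $\omega_C$ span the symmetric central elements, and their indices form a group for the symmetric difference $\triangle$. Let $C_1,\dots,C_s$ be a basis of this group. The $r=2^s$ projections $\prod_j(\Id\pm\omega_{C_j})/2$ have the same span. They are permuted transitively by conjugation with the orthogonal maps $v\otimes\omega_A\mapsto\chi(A)\,v\otimes\omega_A$, where $\chi$ is a character of the group of subsets of $E$. So $\cA$ splits into $r$ conjugate indecomposable algebras, and \eqref{eq.count} holds. Now write $\omega_A\omega_C=\eta_C(A)\,\omega_C\omega_A$. The character $\eta_C$ is trivial exactly when $\omega_C$ is central, so
\[
\sigma^2=\sum_{A,C}(A|A)(A\triangle C|A\triangle C)=\sum_{A,C}\eta_C(A)\,(C|C)=2^p\sum_{\omega_C\text{ central}}(C|C).
\]
The last sum is the sum of a character whose kernel has order $r$, so it equals $0$ or $r$. Hence $\sigma/\sqrt{r2^p}$ is the sign of $\sigma$, and the rest of the proof is unchanged.
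\end{remark}

\end{document}
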